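# Spurious Invariance in Multi-Source Transfer: Sharp Rates for the Trained Wasserstein Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent multi-source generative method trains a representation to minimize empirical Wasserstein distances between domains, then thresholds the same distances to discard outlier sources. We ask how small training can make these distances. With an $r$-dimensional representation, a $q$-dimensional response and $p$ trained parameters, the classical rate $n^{-1/(r+q)}$ becomes $n^{-1/(r+q-p/N)}$. Here $N$ is the total sample size $n$ minus the greatest common divisor of the domain sample sizes. We prove this as a lower bound for general Lipschitz parametric classes. For $q\ge2$, we match it up to constants with linear representations that use Gaussian nuisance covariates. The same rate holds when the sources lie at a small constant distance from the target, so the selection rule accepts such outliers with probability tending to one.

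## 1 INTRODUCTION

Deciding whether an auxiliary dataset may be pooled with a target dataset is a basic step in transfer learning. When the covariate $X$ is high-dimensional, the datasets are usually compared after $X$ has been mapped to a representation $R(X)\in\mathbb R^r$.

Zhu, Zhang and Ren (2025) build a conditional generative method on this idea. Their first stage penalizes the Wasserstein distance between the empirical laws of $(R(X),Y)$ in each source and in the target. A source is declared reliable if this distance, evaluated at the trained $R$, is below a threshold. One quantity thus serves as both training loss and test statistic.

For a fixed $R$, identical domains and $r+q\ge3$, the statistic has order $n^{-1/(r+q)}$. What is its order after $R$ has been trained to make it small? A chi-square statistic loses one degree of freedom per fitted parameter. We find that for the Wasserstein statistic the correction enters the exponent.

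We prove three results.

- With $p$ trained parameters, the penalty cannot fall below order $n^{-1/(r+q-p/N)}$, where $N=n-\gcd(n_0,\dots,n_T)$.
- Linear representations attain this order when $q\ge2$. For $q\ge 3$ we also find the exact dependence on how far they may move from a sufficient representation.
- The order is unchanged by outliers at a small fixed distance. These pass the selection rule, although held-out data expose them.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius product. The 1-Wasserstein distance $W_1$ uses Euclidean cost; the $\ell_1$ cost changes only constants. The bounded Lipschitz distance is $d_{BL}$. The density of $N(0,\Sigma)$ is $\phi_\Sigma$. A *frame* is a $d\times r$ matrix with orthonormal columns. Positive constants $c,C$ may change between lines.

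## 2 RELATED WORK

**Transport penalties.** Joint-distribution transport was introduced for domain adaptation by Courty et al. (2017) and combined with trained representations by Damodaran et al. (2018). Zhu et al. (2025) reuse its trained value for selection. We know of no earlier determination of the order of this value when the number of parameters is proportional to $n$.

**Random matching and projection pursuit.** Rates for a fixed representation go back to Dudley (1969) and Ajtai et al. (1984); see also Fournier and Guillin (2015). The uniform bounds over projections of Niles-Weed and Rigollet (2022) contain a $\sqrt{d/n}$ term, which does not vanish in our regime.

Bickel et al. (2018) and Montanari and Zhou (2022) study the possible weak limits of projections of one Gaussian cloud when $d\asymp n$. The latter work is the closest to ours. It shows that such limits have information dimension at least $r(1-d/n)$, and it constructs limits by a second moment over frames. We borrow that second-moment scheme. Our problem requires matching several clouds point by point at polynomially small distances, which weak limits do not resolve.

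**Shuffled regression.** Pananjady et al. (2018) give a sufficient condition for permutation recovery that involves the ratio $n/(n-d)$. Lufkin et al. (2024) obtain sharp recovery thresholds for $d=o(n)$, and Gong et al. (2026) study detection. These problems, with one hidden permutation and a scalar projection, are analogues of our case $T=r=1$, $q=0$, $n_0=n_1$. A related exponent appears for random projections of integer grids in Bogdanov et al. (2025).

## 3 PROBLEM SET-UP

Domain $0$ is the target and domains $1,\dots,T$ are the sources. Domain $t$ supplies $n_t$ i.i.d. pairs $(X,Y)$, independently of the other domains. The ratios of the sample sizes are fixed:
$$n_t=u_tg,\qquad \gcd(u_0,\dots,u_T)=1,\qquad k=\sum_{t=0}^Tu_t,\qquad n=kg,\qquad N=n-g.$$
Let $P^{n_t}_{R(X),Y}$ be the empirical law in domain $t$. For fixed weights $\lambda_t>0$, the penalty of Zhu et al. (2025) is
$$\mathcal L(R)=\sum_{t=1}^T\lambda_t\widehat W_t(R),\qquad \widehat W_t(R)=W_1\big(P^{n_t}_{R(X),Y},P^{n_0}_{R(X),Y}\big).$$
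Their first-stage objective also has an adversarial term. Their theory takes the generator large enough to interpolate the responses from the noise inputs, which makes that term zero for every $R$. The trained representation is then a minimizer of $\mathcal L$.

**Representation Class.** A constant $R$ always minimizes $\mathcal L$, so the question is informative only for a class that cannot collapse. Write $X=(U,V)\in\mathbb R^r\times\mathbb R^d$, where $U$ is a sufficient representation and $V$ is irrelevant to $Y$. We use
$$R_\Theta(X)=U+\Theta^\top V,\qquad \Theta\in\mathbb R^{d\times r},\quad\|\Theta\|\le\delta .$$
This class has $p=rd$ parameters. We write $\mathcal L^*$ for the minimum of $\mathcal L$ over it.

**Assumption 1.** In each domain, $(U,Y)$ lies in $[0,1]^{r+q}$ and has density at most $L$. The vector $V\sim N(0,I_d)$ is independent of $(U,Y)$.

**Assumption 2.** Each source pair $(U,Y)$ can be coupled with a vector $U^\circ$ so that $(U^\circ,Y)$ has the target law and $|U-U^\circ|\le h$.

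**Assumption 3.** The ratio $\gamma=d/N$ lies in $[\gamma_0,1-\gamma_0]$ for a fixed $\gamma_0>0$, and $n^{-1/(r+q)}\le\delta\le L$.

Identical domains have $h=0$. Any source with the target's response marginal satisfies Assumption 2 with $h=\sqrt r$. Constants may depend on $r,q,(u_t),(\lambda_t),L$ and $\gamma_0$.

## 4 TRAINED TRANSPORT PENALTY

The lower bound needs neither linearity nor Assumptions 1–3, and it allows $q=0$.

**Theorem 4.1** *Let $\theta$ range over a subset of a ball of radius $\delta\ge n^{-1/(r+q)}$ in a $p$-dimensional normed space, where $p/N\le r+q-\gamma_0$. Suppose $(R_\theta(X),Y)$ has density at most $L$ for every $\theta$ and in every domain. Let $\mathcal A$ be the event that*
$$\frac1n\sum_{i=1}^n|R_\theta(X_i)-R_{\theta'}(X_i)|\le L\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$
*Then*
$$\mathbb P\Big(\mathcal A\cap\Big\{\inf_\theta\mathcal L(R_\theta)<c\,(n\delta^{p/N})^{-1/(r+q-p/N)}\Big\}\Big)\le e^{-n}.$$

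For the linear class this rate is
$$\Delta_n=(n\delta^{r\gamma})^{-1/(r+q-r\gamma)}.$$
Define $\rho_1(x)=x^{-1/2}$, $\rho_2(x)=x^{-1/2}\log(ex)$, and $\rho_q(x)=x^{-1/q}$ for $q\ge3$. Our main result shows that $\Delta_n$ is attained.

**Theorem 4.2** *There is $c_0=c_0(r,k,\gamma_0)>0$ such that, under Assumptions 1–3 with $q\ge1$ and $h\le c_0\delta$,*
$$c\Delta_n\le\mathbb E\mathcal L^*\le C\big(\Delta_n+\rho_q(n\delta^r)\big).$$
*If $q\ge3$, then $\mathbb E\mathcal L^*\asymp\Delta_n$ throughout the range of $\delta$. If $\delta$ is fixed, then for every $q\ge1$,*
$$\mathbb E\mathcal L^*\asymp n^{-1/\max\{r+q-p/N,\;2\}}.$$

Without responses, the power of $n$ can be arbitrarily large.

**Theorem 4.3** *Let $q=0$, let $X\sim N(0,I_d)$ in every domain, and let $\gamma\in[\gamma_0,1-\gamma_0]$. For every $\alpha>0$ there are $c,C$ such that, for large $n$, with probability at least $1-\alpha$,*
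$$c\,n^{-1/(r(1-\gamma))}\le\min_{\Theta\text{ a frame}}\mathcal L(x\mapsto\Theta^\top x)\le C\,n^{-1/(r(1-\gamma))}.$$

**Remark 1.** The exponent depends on the arithmetic of the sample sizes. Take one source, $r=4$, $q=3$, $d=2n/5$ and fixed $\delta$. For identical domains the untrained rate is $n^{-1/7}$. The trained rate is $n^{-1/3.8}$ if $n_1=n_0$, and $n^{-1/5}$ if $n_1=1.5\,n_0$. The reason is that transport plans split the observations into at most $g$ connected clusters, so a small cost forces $N=n-g$ near-coincidences.

**Remark 2.** At $\delta=n^{-1/(r+q)}$, the rate $\Delta_n$ is the classical one, and it is of smaller order whenever $\delta\gg n^{-1/(r+q)}$. For $q\ge3$, forcing the trained representation to converge to $U$ therefore does not by itself restore the classical rate.

## 5 SELECTION AFTER TRAINING

### 5.1 Selection Criterion

Let $\hat R$ attain $\mathcal L^*$. For a constant $C_1>0$, the rule of Zhu et al. (2025) is
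$$\hat S=\big\{t:\widehat W_t(\hat R)\le C_1\max\{n^{-1/(r+q)},n_0^{-1/r}\}\big\}.$$
It is meant to retain the sources whose similarity measure $\mathbb E_{P_Z^{(t)}}d_{BL}(P^{(t)}_{Y|Z},P^{(0)}_{Y|Z})$ vanishes at this rate.

### 5.2 Theoretical results

**Theorem 5.1** *Assume the conditions of Theorem 4.2 and $r+q\ge3$. Keep $\delta$ and the laws of $(U,Y)$ fixed as $n\to\infty$. Suppose source $t$ has the target's law of $U$ but a different law of $(U,Y)$. Then:*

1. *Its similarity measure for $Z=R_\Theta(X)$ is bounded away from zero, uniformly in $n$ and in $\|\Theta\|\le\delta$.*
2. *For every $C_1>0$, $\mathbb P(t\in\hat S)\to1$.*
3. *If the statistics at $\hat R$ are recomputed on independent samples of the same sizes, that of source $t$ stays bounded away from zero in probability. That of any source identical to the target tends to zero.*

**Remark 1.** For an example, take a uniform target and a source with density $1+h\cos(2\pi u_1)\cos(2\pi y_1)$, where $0<h\le\min\{1,c_0\delta\}$. The conditional distribution function of $U_1$ given $Y$ supplies the coupling in Assumption 2. If $\delta\ge\sqrt r/c_0$, every source with the target's response marginal satisfies $h\le c_0\delta$.

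**Remark 2.** The selection theorem of Zhu et al. (2025) is stated for ReLU networks. Theorem 5.1 concerns their rule with a linear class and $d\asymp n$. It shows that the rule fails even when collapse is excluded and every candidate representation is close to a sufficient one.

## 6 CONCLUSIONS

Training $p$ parameters lowers the effective dimension of the empirical Wasserstein penalty by $p/N$, and it can hide outliers at constant distance. Evaluating the statistic on held-out data exposes those outliers.

Our upper bounds use Gaussian nuisance covariates and concern global minimizers. We do not show that an efficient algorithm finds them. The computational gap in Bogdanov et al. (2025) suggests that this may be hard.

# Supplementary Materials

## 1 A HIGH LEVEL DESCRIPTION OF THE ANALYSIS

The lower bound counts forests. For the upper bound, we split the data into $k$ clouds of equal size and form blocks in which $(U,Y)$ varies little. We then use $V$ to align the clouds within all blocks simultaneously. The two propositions below perform this alignment.

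Partition $\{1,\dots,g\}$ into blocks of size $m$, and keep the notation $n=kg$, $N=n-g$, $\gamma=d/N$. An *array* is a matrix $x\in\mathbb R^{g\times r}$ with rows $x_i$. It is *centered* if its rows sum to zero in every block. Define
$$\|x\|_\psi=\inf\Big\{w>0:\frac1g\sum_ie^{|x_i|^2/w^2}\le2\Big\},\qquad\text{so that }\ \|x\|_F^2\le g\|x\|_\psi^2 .$$
The group $\mathfrak S$ of permutations preserving every block acts on arrays by permuting rows. Let $V^1,\dots,V^k$ be independent $g\times d$ standard Gaussian matrices.

**Proposition 1.1** *Given $r$, $k\ge2$, $\gamma_0$ and $\alpha\in(0,1/3)$, there are $\kappa,m_0,C_*>0$ with the following property. Let $m\ge m_0$ and $\gamma\in[\gamma_0,1-\gamma_0]$. Let $a^1,\dots,a^k$ be deterministic centered arrays with $\|a^s\|_\psi\le\kappa$. With probability at least $1-3\alpha$, there are a frame $\Theta$, an array $z$ and $\pi_1,\dots,\pi_k\in\mathfrak S$ such that all entries of all the arrays $a^s+V^s\Theta-\pi_sz$ have absolute value at most*
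$$\epsilon=(C_*m^{-1/r})^{1/(1-\gamma)}.$$

**Proposition 1.2** *Given $r,k,\gamma_0$, there are $\kappa',m_0,C>0$ with the following property. Let $m\ge m_0$ and $\gamma\in[\gamma_0,1-\gamma_0]$. Let $a^1,\dots,a^k$ be deterministic arrays, not necessarily centered, whose rows have norm at most $\kappa'$. With probability at least $1/2$, there are $\Theta$ with $\|\Theta\|\le2$, an array $z$ and $\pi_s\in\mathfrak S$ such that*
$$\frac1n\sum_s\|a^s+V^s\Theta-\pi_sz\|_F^2\le Cm^{-2/(r(1-\gamma))}.$$

To prove Proposition 1.1, we construct a measure supported on aligned configurations and average its likelihood ratio over frames. The second moment splits into a term $\mathcal E_1$, from pairs of frames that nearly share a direction, and a term $\mathcal E_2$, from all other pairs. The first term determines the exponent. The second is close to one by a sharp permanent inequality.

## 2 THEORETICAL RESULTS

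### 2.1 Proofs of the lemmas

We use two standard facts.

- **(F1)** (Davidson and Szarek, 2001.) For a $J\times J'$ standard Gaussian matrix with $J\le J'$, each of the events $s_{\max}>\sqrt{J'}+\sqrt J+x$ and $s_{\min}<\sqrt{J'}-\sqrt J-x$ has probability at most $e^{-x^2/2}$.
- **(F2)** (Eaton, 1989, Chapter 7.) For independent uniform frames and $d\ge2r$, the matrix $B=\Theta^\top\tilde\Theta$ has density $\mu(B)=c_{d,r}\det(I-B^\top B)^{d'/2}$ on $\{\|B\|<1\}$, where $d'=d-2r-1$.

Integrating over $\|B\|_F^2\le1/d$ shows that $c_{d,r}\le Cd^{r^2/2}$ for large $d$.

**Lemma 2.1** (Bristiel and Caputo, 2024, Corollary 1.14). *Let $A$ be a nonnegative $m\times m$ matrix and $\pi$ a uniform permutation. If $\beta\geq 1$ and $m!\ge m^{m/\beta}$, then*
$$\mathbb E\prod_iA_{i,\pi(i)}\le\prod_i\Big(\frac1m\sum_jA_{ij}^\beta\Big)^{1/\beta}.$$

The condition holds for all $m$ when $\beta=2$, and for all large $m$ when $\beta>1$ is fixed.

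**Lemma 2.2** *Let $x,y$ be centered arrays, $B$ an $r\times r$ matrix, and $\pi$ uniform in $\mathfrak S$. If $w=\|B\|\|x\|_\psi\|y\|_\psi\le1/4$, then $\mathbb Ee^{\langle xB,\pi y\rangle}\le e^{Cw^2g}$.*

*Proof.* Rescale so that $\|x\|_\psi=\|y\|_\psi=1$. The numbers $v_{ij}=2x_i^\top By_j$ satisfy $|v_{ij}|\le w(|x_i|^2+|y_j|^2)$. Hence
$$e^{v_{ij}}\le1+v_{ij}+v_{ij}^2e^{|v_{ij}|}\le1+v_{ij}+Cw^2\big(e^{|x_i|^2}+e^{|y_j|^2}\big).$$
Apply Lemma 2.1 with $\beta=2$ in each block. The linear terms average to zero over $j$. Taking logarithms and summing over $i$ gives the bound. □

Call $(\chi_1,\dots,\chi_m)\in(\mathbb R^r)^m$ *good* if
$$\sum_i\chi_i=0,\qquad\frac1m\sum_ie^{0.4|\chi_i|^2}\le4\cdot5^{r/2},\qquad W_1\Big(\frac1m\sum_i\delta_{\chi_i},N(0,I_r)\Big)\le\iota_m .$$
By Markov's inequality and the law of large numbers, we can fix $\iota_m\to0$ so that a standard Gaussian sample minus its sample mean is good with probability at least $1/2$.

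For $\|B\|<1$, put $\Sigma=I-B^\top B$ and
$$M_B(x,y)=\phi_\Sigma(y-B^\top x)/\phi_I(y).$$
This is the density of a pair of standard Gaussian vectors with cross-covariance $B$, relative to an independent pair.

**Lemma 2.3** *For every $b<1$ and $\theta>0$ there is $\beta>1$ such that, for all large $m$, all good $\chi,\tilde\chi$ and all $\|B\|\le b$,*
$$\Psi(B):=\frac1{m^2}\sum_{i,j}M_B(\chi_i,\tilde\chi_j)^{\beta^2}\le1+\theta\|B\|_F^2 .$$

*Proof.* We have $\Psi(0)=1$. Also $\nabla\Psi(0)=0$, because $\nabla_BM_B(x,y)=xy^\top$ at $B=0$ and the tuples sum to zero. By Taylor's theorem, it suffices to show that $\nabla^2\Psi(B)\to0$ along every sequence with $\beta\downarrow1$, $m\to\infty$ and $B\to B_\infty$, where $\|B\|\le b$.

The joint covariance of the Gaussian pair has eigenvalues in $[1-b,2]$. Thus $M_B(x,y)\le C_be^{(|x|^2+|y|^2)/4}$. For $\beta^2\le1.1$, the Hessian of $M_B^{\beta^2}$ in $B$ is therefore bounded by $C_be^{0.3(|x|^2+|y|^2)}$. It is also jointly continuous in $(\beta,B,x,y)$.

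Goodness gives weak convergence of the empirical measures and uniform integrability of this bound. So $\nabla^2\Psi(B)$ tends to the Hessian at $B_\infty$ of $\iint M_B(x,y)\phi_I(x)\phi_I(y)\,dx\,dy$. This integral is identically one. □

### 2.2 A second-moment reformulation

In Sections 2.2 and 2.3, an unsubscripted $C$ depends only on $r,k,\gamma_0,\alpha$. We take $\kappa\le1$, and we choose $m_0$ last, large enough that $\epsilon\le\kappa$ and $m^{-1/2}\le\kappa$. Large $m_0$ also makes $n$ and $d$ large.

Draw the following objects independently:

- an array $\chi$ whose blocks are independent mean-subtracted standard Gaussian samples, each conditioned to be good;
- an array $\omega$ that is constant on each block, with independent values uniform on $[-1/m,1/m]^r$;
- arrays $\zeta^1,\dots,\zeta^k$ with independent entries uniform on $[-\epsilon,\epsilon]$;
- uniform permutations $\pi_1,\dots,\pi_k\in\mathfrak S$.

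Set $z=\chi+\omega+\sum_s\pi_s^{-1}a^s$ and
$$\xi^s=\pi_sz-a^s+\zeta^s=\pi_s\chi+\sum_{s'\ne s}\pi_s\pi_{s'}^{-1}a^{s'}+\omega+\zeta^s.\tag{1}$$
The offset $a^s$ cancels, so every summand in the last expression has mean zero. Goodness and Jensen's inequality give $\|\chi\|_\psi\le C$. Almost surely,
$$\|\chi\|_F\le C\sqrt g,\qquad\|\xi^s-\pi_s\chi\|_F\le C\kappa\sqrt g.\tag{2}$$

Partition $\mathbb R^r$ into cubes of side $\eta=m^{-1/r}$. Let $\nu_i(z)$ count the indices $j$ in the block of $i$ for which $z_j$ and $z_i$ lie in the same cube. For distinct $i,j$ in one block, $\chi_i-\chi_j$ has density at most $2(4\pi)^{-r/2}$. Hence $z_i$ and $z_j$ share a cube with probability at most $2/m$, and $\mathbb E\nu_i\le3$. The set
$$\mathcal H=\Big\{z:\sum_i\nu_i(z)\le3g/\alpha\Big\}$$
therefore has probability at least $1-\alpha$.

Let $Q$ be the sub-probability law of $\xi=(\xi^1,\dots,\xi^k)$ on the event $z\in\mathcal H$. Because of the $\zeta^s$, it has a density $\ell$ relative to the standard Gaussian law on $\mathbb R^{n\times r}$. We take $\ell(\xi)=0$ unless, for some $z$ and $\pi_s$, all entries of the arrays $a^s+\xi^s-\pi_sz$ have absolute value at most $\epsilon$.

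Stack the $V^s$ into a matrix $V$, and integrate over uniform frames:
$$\Lambda=\int\ell(V\Theta)\,d\Theta .$$
The event $\Lambda>0$ implies the conclusion of Proposition 1.1, and $\mathbb E\Lambda\ge1-\alpha$. Moreover,
$$\mathbb E\Lambda^2=\int F(B)\mu(B)\,dB,\qquad F(B)=\iint\prod_{s,i}M_B(\xi_i^s,\tilde\xi_i^s)\,dQ(\xi)\,dQ(\tilde\xi).$$
For a small $\sigma_0$ chosen below, put $b=(1-\sigma_0^2)^{1/2}$ and $C_*=2/\sigma_0$. Let $\mathcal E_1$ be the part of the integral over $\|B\|>b$, and $\mathcal E_2$ the remainder.

### 2.3 Bounding the error terms

**Bounding $\mathcal E_1$.** Let $\sigma_1^2,\dots,\sigma_r^2$ be the eigenvalues of $\Sigma$. Put $\tau_j=(\sigma_j^2+\epsilon^2)^{1/2}$ and $\varphi=\phi_{\Sigma+\epsilon^2I}$. We use three bounds.

1. By (2), $\prod_{s,i}\phi_I(\tilde\xi^s_i)^{-1}\le C^n$.
2. The uniform density on $[-\epsilon,\epsilon]^r$ is at most $C\phi_{\epsilon^2I}$. Averaging $\phi_\Sigma$ over a row of $\zeta^s$ therefore gives at most $C\varphi$.
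3. Given the permutations, $z$ has Lebesgue density at most $C^g$. Indeed, in each block $\chi$ and $\omega$ occupy complementary orthogonal subspaces, where their densities are at most $2$ and $(\sqrt m/2)^r$.

Fix $\xi$ in the definition of $F$ and integrate over $\tilde\xi$. The three bounds give
$$F(B)\le C^n\sup_v\int_{\mathcal H}\prod_{s=1}^kf_s(z)\,dz,\qquad f_s(z)=\mathbb E_\pi\prod_i\varphi\big((\pi z)_i-v_i^s\big),$$
where the supremum is over arrays $v^1,\dots,v^k$.

We have $\int f_1=1$, and we bound the other factors uniformly on $\mathcal H$. In each block, $f_s$ is a permanent divided by $m!$. Extract the factor $\nu_j$ from column $j$, and bound the remaining permanent by the product of its row sums. Writing $j\sim i$ for indices in the same block,
$$f_s(z)\le\Big(\prod_j\nu_j\Big)\Big(\frac em\Big)^g\prod_i\sum_{j\sim i}\frac{\varphi(z_j-v^s_i)}{\nu_j}.$$
On $\mathcal H$, the arithmetic–geometric mean inequality gives $\prod_j\nu_j\le(3/\alpha)^g$. Each inner sum is at most
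$$\sum_{\text{cubes }A}\sup_{x\in A}\varphi(x-v_i^s)\le\eta^{-r}\int\sup_{|x'-x|\le\sqrt r\eta}\varphi(x')\,dx\le m\prod_{j=1}^r\Big(1+\frac{\sqrt r\,\eta}{\tau_j}\Big).$$
The last step bounds the supremum coordinatewise in an eigenbasis of $\Sigma$. Since $(k-1)g=N$, (F2) now yields
$$F(B)\mu(B)\le C^n\prod_{j=1}^r\sigma_j^{d'}\max\{1,\eta/\tau_j\}^N .$$

We have $\sigma_j\le\tau_j$, $\tau_j\ge\epsilon$ and $0<d'<N$. So the $j$-th factor is at most $\max\{\sigma_j^{d'},\eta^N\epsilon^{d'-N}\}$. By the definition of $\epsilon$,
$$\eta^N\epsilon^{d'-N}=C_*^{-N}\epsilon^{-2r-1}\le(2/C_*)^N\le\sigma_0^{d'}$$
for large $m_0$, where we used $\epsilon\ge m^{-1/(r\gamma_0)}$ and $N\ge m$.

Thus every factor is at most one. If $\|B\|>b$, some $\sigma_j$ is below $\sigma_0$, and its factor is at most $\sigma_0^{d'}$. Hence $\mathcal E_1\le C^n\sigma_0^{d'}$, with $C$ independent of $\sigma_0$. Since $d'\ge\gamma_0n/4$, we can fix $\sigma_0$ so that
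$$\mathcal E_1\le e^{-n}\le\alpha/2 .$$

**Bounding $\mathcal E_2$.** Let $\|B\|\le b$. Fix $\theta>0$, take $\beta$ from Lemma 2.3, and let $\beta'$ be its conjugate exponent. Dropping the restriction to $\mathcal H$ only increases $F$, so let $\xi,\tilde\xi$ be independent copies of (1). We have
$$\log M_B(x,y)=x^\top By-\tfrac12\log\det\Sigma-\tfrac12|B^\top x|^2-\tfrac12(y-B^\top x)^\top(\Sigma^{-1}-I)(y-B^\top x).$$
The last two terms form a quadratic form in $(x,y)$ of norm at most $C_b\|B\|^2$. By (2),
$$\sum_{s,i}\log M_B(\xi^s_i,\tilde\xi^s_i)\le H+D+C_b\kappa n\|B\|^2,\tag{3}$$
where
$$H=\sum_{s,i}\log M_B\big((\pi_s\chi)_i,(\tilde\pi_s\tilde\chi)_i\big),\qquad D=\sum_s\Big(\langle\xi^sB,\tilde\xi^s\rangle-\langle\pi_s\chi B,\tilde\pi_s\tilde\chi\rangle\Big).$$

Given $\chi,\tilde\chi$, the expectation of $e^{\beta H}$ factorizes over clouds and blocks. By Lemma 2.1 and the arithmetic–geometric mean inequality, each factor is at most $\Psi(B)^{m/\beta}$. Lemma 2.3 gives
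$$\mathbb Ee^{\beta H}\le e^{\theta n\|B\|_F^2}.$$

By (1), $D$ is a sum of $J\le k(k+2)^2$ terms $\langle xB,y\rangle$. Here $x$ is a summand of $\xi^s$, $y$ is a summand of $\tilde\xi^s$, and they are not both the leading summand. In particular $x$ and $y$ are independent. With $\lambda=J\beta'$ and $\kappa$ small, we claim that
$$\mathbb Ee^{\lambda\langle xB,y\rangle}\le e^{C\lambda^2\kappa^2n\|B\|^2}.$$

Suppose first that one of $x,y$ is an $\omega$ or a $\zeta$. By Hoeffding's lemma, such an array has moment generating function at most $e^{\kappa^2\|v\|_F^2/2}$ at every $v$. Conditioning on the other array, whose Frobenius norm is at most $C\sqrt g$, proves the claim. Otherwise $x$ and $y$ are uniformly permuted centered arrays with $\|x\|_\psi\|y\|_\psi\le C\kappa$, and Lemma 2.2 applies.

Apply Hölder's inequality first to the terms of $D$, and then to $H$ and $D$ in (3). For small enough $\kappa$,
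$$F(B)\le\exp\big\{(\theta+C_b\kappa+C\beta'\kappa^2)\,n\|B\|_F^2\big\}\le e^{2\theta n\|B\|_F^2}.$$
By (F2), $\mu(B)\le Cd^{r^2/2}e^{-d\|B\|_F^2/4}$. Since $n/d\le2/\gamma_0$, for small $\theta$ we obtain
$$\mathcal E_2\le1+Cd^{r^2/2}\int\big(e^{2\theta n\|B\|_F^2}-1\big)e^{-d\|B\|_F^2/4}\,dB\le1+C\theta\le1+\alpha/2 .$$

### 2.4 Proofs of the propositions

*Proof of Proposition 1.1.* Choose $\sigma_0,\theta,\beta,\kappa,m_0$ in this order, as above. By Cauchy–Schwarz,
$$\mathbb P(\Lambda>0)\ge\frac{(\mathbb E\Lambda)^2}{\mathcal E_1+\mathcal E_2}\ge\frac{(1-\alpha)^2}{1+\alpha}\ge1-3\alpha.\qquad\square$$

*Proof of Proposition 1.2.* We spend $J=n/m$ dimensions on centering the offsets. Stack the $a^s$ into $a$. Let the columns of $E\in\mathbb R^{n\times J}$ be the normalized indicators of the blocks of all clouds. Put $\Pi=I-EE^\top$ and $G=E^\top V$. Then $G$ is standard Gaussian and independent of $\Pi V$.

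For large $m_0$, (F1) gives $s_{\min}(G)\ge\sqrt d/4$ with probability at least $0.9$. Condition on such a $G$, and set $\Theta_1=-G^+E^\top a$, where $G^+$ is the pseudoinverse. Then $\|\Theta_1\|_F\le C\kappa'$, and
$$\bar a:=a+V\Theta_1=\Pi a+\Pi V\Theta_1$$
consists of centered arrays. Each row of $\bar a$ is Gaussian, with mean of norm at most $2\kappa'$ and covariance at most $C\kappa'^2I$.

Take $\kappa$ from Proposition 1.1 with $\gamma_0/2$ and $\alpha=1/30$. As $\kappa'\to0$, $\mathbb E(e^{|\bar a_i|^2/\kappa^2}-1)\to0$ uniformly in $i$. For small $\kappa'$, Markov's inequality therefore gives $\max_s\|\bar a^s\|_\psi\le\kappa$ with probability at least $0.9$.

Let the columns of $O$ be an orthonormal basis of $\ker G$, and let $G'$ be an independent $J\times(d-J)$ standard Gaussian matrix. Then
$$\bar V=\Pi VO+EG'$$
is standard Gaussian. It is independent of $\bar a$ because $O^\top\Theta_1=0$.

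Apply Proposition 1.1 to $(\bar a,\bar V)$ to obtain a frame $\Theta_2$, an array $z$ and permutations $\pi_s$. The ratio $\gamma$ has dropped by at most $2/m$, which multiplies $m^{-1/(r(1-\gamma))}$ by at most $m^{C/m}\le C$.

Put $\Theta=\Theta_1+O\Theta_2$. For small $\kappa'$ we have $\|\Theta\|\le2$, and
$$a+V\Theta=\Pi(\bar a+\bar V\Theta_2).$$
Block centering contracts the Frobenius norm and commutes with $\mathfrak S$. So the claim holds with $z$ replaced by its centering, with probability at least $0.9^3>1/2$. □

### 2.5 Proofs of the theorems

*Proof of Theorem 4.1.* Let $\epsilon=c(n\delta^{p/N})^{-1/(r+q-p/N)}$ with $c\le1$. Since $n\delta^{r+q}\ge1$, we have $\epsilon\le\delta$. The parameter set has an $\epsilon$-net of size at most $(3\delta/\epsilon)^p$. On the event in the theorem, some net point satisfies $\sum_t\widehat W_t\le C\epsilon$.

Fix such a point. By integrality of the transportation polytope, source $t$ has an optimal plan whose entries are multiples of $1/(u_0u_tg)$. Join two observations whenever one of these plans moves mass between them. Every edge carries mass at least a constant multiple of $1/n$. The total edge length in $\mathbb R^{r+q}$ is therefore at most $Cn\epsilon$.

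Suppose a connected component contains $j_t$ observations from domain $t$. Conservation of mass makes $j_t/u_t$ the same for all $t$. Since $\gcd(u_0,\dots,u_T)=1$, this common value is a positive integer. Each component thus has at least $k$ vertices, so there are at most $g$ components. The graph contains a forest with $N=n-g$ edges and length at most $Cn\epsilon$.

Now fix a net point and a forest with $N$ edges. Integrating out leaves one at a time, using the density bound, gives
$$\mathbb Ee^{-\text{length}/\epsilon}\le(C\epsilon^{r+q})^N.$$
Since $N\ge n/2$, there are at most $\binom{n^2}{N}\le(2en)^N$ forests. By Markov's inequality and a union bound, the probability in the theorem is at most
$$(3\delta/\epsilon)^p(2en)^Ne^{Cn}(C\epsilon^{r+q})^N\le\big(Cn\delta^{p/N}\epsilon^{r+q-p/N}\big)^N\le(Cc^{\gamma_0})^N.$$
This is at most $e^{-n}$ for small $c$. □

*Proof of Theorem 4.2.* Adding the independent vector $\Theta^\top V$ preserves the density bound. By (F1), the $n\times d$ nuisance matrix has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. In that case $\mathcal A$ holds with constant $3\sqrt r$. Theorem 4.1 gives the lower bound.

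For the upper bound, take $\kappa',m_0$ from Proposition 1.2 with $\gamma_0/2$, enlarge $m_0$ to at least $2/\gamma_0$, and put $c_0=\kappa'/4$. Let $\bar n=n\delta^r\ge1$. The definition of $\Delta_n$ gives
$$\bar n\Delta_n^q=(\delta/\Delta_n)^{r(1-\gamma)}\ge1.\tag{4}$$

Split domain $t$ into $u_t$ clouds of $g$ observations. Attach to every observation the vector $U^\circ$ of Assumption 2, independently of $V$, with $U^\circ=U$ in the target. All pairs $(U^\circ,Y)$ are then i.i.d. Partition $[0,1]^r$ into $J\le C\delta^{-r}$ boxes of diameter at most $c_0\delta$.

**Step 1: tuples.** We use the classical dyadic matching argument. A *tuple* consists of one observation from each cloud. A cell of level $l$ is a box times a dyadic response cube of side $2^{-l}$. Let $l_0=\lceil q^{-1}\log_2\bar n\rceil$. For $l=l_0,\dots,0$ in turn, form as many tuples as possible from unused observations whose pairs $(U^\circ,Y)$ share a cell of level $l$.

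After level $l$, the unused count of a cloud in a cell is at most the largest difference between the original cloud counts in that cell. By the binomial variance bound and Cauchy–Schwarz, the expected unused fraction is at most $C(2^{ql}/\bar n)^{1/2}$.

It follows that the sum of the response diameters of the tuples, divided by $g$, has expectation at most
$$C\Big(2^{-l_0}+\sum_{l<l_0}2^{-l}(2^{ql}/\bar n)^{1/2}\Big)\le C\rho_q(\bar n).$$
The expected fraction never used is at most $C\bar n^{-1/2}\le C\rho_q(\bar n)$.

**Step 2: blocks.** Put $m=\max\{m_0,\lceil\bar n\Delta_n^q\rceil\}$. By (4),
$$mJ/g\le C\Delta_n^q,\qquad\delta\,m^{-1/(r(1-\gamma))}\le\Delta_n.\tag{5}$$
Fix a $1/q$-Hölder surjection $[0,1]\to[0,1]^q$, such as the Hilbert curve. In each box, order the tuples by the position of their first response along this curve. Cut them into consecutive blocks of $m$ tuples and discard the remainder. The discarded fraction is at most $mJ/g\le C\Delta_n$.

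Let $D_j$ be the diameter of the first responses in block $j$. The Hölder property gives $\sum_jD_j^q\le CJ$. There are at most $g/m$ blocks, so Hölder's inequality gives
$$\frac mg\sum_jD_j\le C(mJ/g)^{1/q}\le C\Delta_n .$$

**Step 3: alignment.** Condition on all $(U,U^\circ,Y)$. Let $g'$ be the number of retained observations per cloud. If $g'=0$, take $\Theta=0$. Otherwise use the first $\lfloor\gamma(k-1)g'\rfloor$ nuisance coordinates. This changes the ratio $\gamma$ by at most $1/m$, which affects only constants.

Give each retained observation the offset $2(U-u)/\delta$, where $u$ is a fixed point of its box. Its norm is at most $2(h+c_0\delta)/\delta\le\kappa'$. With probability at least $1/2$, Proposition 1.2 provides $\Theta$, $z$ and $\pi_s$. Pad $\Theta$ with zeros and use the admissible representation $R_{\delta\Theta/2}$.

Match the observations of different clouds that are assigned to the same row of $z$. They belong to the same block. By (5), their representations differ on average by at most $C\Delta_n$. Two matched responses differ by at most the diameters of their two tuples plus the relevant $D_j$.

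Match the remaining observations arbitrarily. Their nuisance vectors are independent of $\Theta$, so each such pair has expected cost at most $C$. Each domain's empirical law is an average of its clouds' empirical laws, and $W_1$ is jointly convex.

By Markov's inequality, $\mathcal L^*\le\Gamma$ with conditional probability at least $1/4$. Here $\Gamma$ depends only on the conditioning variables and, by Steps 1 and 2,
$$\mathbb E\Gamma\le C(\Delta_n+\rho_q(\bar n)).$$

**Step 4: concentration.** As a function of the nuisance matrix, $\mathcal L^*$ is $C\delta/\sqrt n$-Lipschitz in Frobenius norm. By the Gaussian Poincaré inequality, its conditional variance is at most $C\delta^2/n$. Chebyshev's inequality and Step 3 bound its conditional mean by $\Gamma+C\delta/\sqrt n$. Since $\delta/\sqrt n\le C\rho_q(\bar n)$, the upper bound follows.

It remains to check the special cases. For $q\ge3$, (4) gives $\rho_q(\bar n)\le\Delta_n$. For $q=2$ and fixed $\delta$, we have $\rho_2(\bar n)\le C\Delta_n$ because $r+2-r\gamma\ge2+\gamma_0$. For $q=1$, $\widehat W_1(R)$ is at least the absolute difference of the two response sample means. The responses are bounded and have variance bounded below, so this difference has expectation at least $cn^{-1/2}$. □

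*Proof of Theorem 4.3.* For the lower bound, apply Theorem 4.1 with $q=0$, $\delta=1$ and $p=rd$, using (F1) for $\mathcal A$. For the upper bound, split the data into $k$ clouds of size $g$, and apply Proposition 1.1 with $m=g$ and zero offsets. □

*Proof of Theorem 5.1.* The characteristic functions of $(U,Y)$ in domains $t$ and $0$ differ at some frequency $(v,w)$. Replacing $U$ by $Z=R_\Theta(X)$ multiplies both by $e^{-|\Theta v|^2/2}\ge e^{-\delta^2|v|^2/2}$. Hence, for $f(z,y)$ equal to the sine or the cosine of $v^\top z+w^\top y$,
$$\big|\mathbb E^{(t)}f(Z,Y)-\mathbb E^{(0)}f(Z,Y)\big|\ge c'>0\tag{6}$$
uniformly in $\Theta$ and $n$.

The law of $Z$ is the same in both domains, and the functions $f(z,\cdot)$ are uniformly bounded and Lipschitz. Conditioning on $Z$ in (6) proves part 1.

Since $r+q\ge3$, Theorem 4.2 gives
$$\mathbb E\widehat W_t(\hat R)\le Cn^{-1/\max\{r+q-r\gamma,\,2\}}=o\big(n^{-1/(r+q)}\big).$$
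Markov's inequality proves part 2.

For part 3, condition on $\hat R$. The laws of $(R_\Theta(X),Y)$ on $\mathbb R^{r+q}$ have uniformly bounded third moments. By Fournier and Guillin (2015, Theorem 1), their expected $W_1$ distances to their empirical measures tend to zero uniformly in $\Theta$. The population distance is bounded below for source $t$ by (6), and it is zero for a source identical to the target. □
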